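\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{result}{Main Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}

\title{Second-Order Stationarity for Non-negative Matrix Factorization:\\
A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Panageas, Skoulakis, Varvitsiotis and Wang proposed a concurrent multiplicative
weight update for non-negative matrix factorization (NMF). Their main theorem
says that it approaches its fixed points and almost never converges to a point
that is not second-order stationary. We give a short proof from calculus and
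linear algebra. It rests on the observation that each step multiplies the
imbalance between the two factors by a scalar. The theorem needs one correction:
the Hessian must be tested on directions supported on the positive entries of
the limit, as in the result on which the original proof relies. For the larger
cone of directions printed with the theorem, we show that it is false, already
for a positive $3\times3$ matrix. The two conditions agree under strict
complementarity.
\end{abstract}

\section{Introduction}
Let $V\in\R_+^{n\times m}$ be a data matrix and let $r$ be a positive integer.
Non-negative matrix factorization approximates $V$ by solving
\begin{equation}\label{nmf}\tag{NMF}
\min_{W\in\R_+^{n\times r},\,H\in\R_+^{r\times m}}F(W,H):=\|V-WH\|_F^2 .
\end{equation}
The multiplicative rule of Lee and Seung \cite{LS01} updates the two factors in
turn. Panageas, Skoulakis, Varvitsiotis and Wang \cite{PSVW} update both at once,
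keep the sum of all entries equal to a large constant, and obtain a second-order
guarantee under random initialization.

Their proof, the only one we know of, has two layers. The first is a general
theorem of Panageas, Piliouras and Wang \cite{PPW} on the multiplicative weight
update (MWU) over a simplex. It uses the Baum--Eagon inequality, a proof that the
update is a global diffeomorphism, and the center-stable manifold theorem. The
second layer compares second-order stationary points on the simplex with those
of \eqref{nmf}, through an entrywise computation of the Hessian and two
constructions of negative curvature. Our goal is to replace both layers by one
short, self-contained argument.

Some care is needed because two notions of second-order stationarity are in use
for inequality constraints; see \cite{SNAP} for a comparison. Barrier methods
\cite{GT} and randomly initialized projected gradient descent \cite{NLR} can fail
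to reach the stronger one. We will see that MWU can fail too, even for
\eqref{nmf}.

\subsection{Summary of results and significance}
We regard $x=(W,H)$ as a vector in $\R^N$, where $N=nr+rm$, and write $\Delta$
for the probability simplex in $\R^N$.

\paragraph{Stationary points of \eqref{nmf}.}
A point $x\ge0$ is a \emph{first-order stationary point} (FOSP) if
$\partial_iF(x)\ge0$ and $x_i\,\partial_iF(x)=0$ for every $i$. A FOSP is a
\emph{weak} or a \emph{strong second-order stationary point} (SOSP) if
$v^\top\nabla^2F(x)v\ge0$ for all $v$ satisfying, respectively,
\begin{align*}
\text{(weak)}\qquad & x_i=0\implies v_i=0;\\
\text{(strong)}\qquad & x_i=0\implies v_i\ge0,\qquad
\partial_iF(x)>0\implies v_i=0 .
\end{align*}
These sets of directions coincide under \emph{strict complementarity}, that is,
when $\partial_iF(x)>0$ at every zero entry of $x$.

\paragraph{The concurrent MWU.}
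Fix parameters
\begin{equation}\label{param}
C>2\sqrt r\,(nm)^{1/4}\sqrt{\|V\|_F},\qquad 0<\epsilon\le\tfrac12 ,
\end{equation}
and put $U=V/C^2$, $f(W,H)=\|U-WH\|_F^2$ and $g=\nabla f$. Algorithm~1 of
\cite{PSVW} starts from $x^0\in\Delta$, iterates $x^{t+1}=T(x^t)$, and outputs
$Cx^t$, where
\begin{equation}\label{mwu}
T(x)_i=x_i\,\frac{1-\epsilon g_i(x)}{Z(x)},\qquad
Z(x)=1-\epsilon c(x),\qquad c(x)=\ip{x}{g(x)} .
\end{equation}
The value $C=4r(nm)^{1/4}\sqrt{\|V\|_F}$ used there satisfies \eqref{param}. The
step size there is $\Theta(1/C^2)$, with an unspecified constant that has to make
it small enough; \eqref{param} says how small is enough.

\begin{result}
Assume \eqref{param}. For every $x^0\in\Delta$, the iterates converge to the set
of fixed points of $T$. Moreover, for all $x^0$ outside a set of measure zero in
$\Delta$, if $x^t\to p$ then $Cp$ is a weak SOSP of \eqref{nmf}, and hence a
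strong SOSP if it satisfies strict complementarity.
\end{result}

\begin{corollary}
If the law of $x^0$ has a density on $\Delta$, then with probability one the
limit of $Cx^t$, whenever it exists, is a weak SOSP of \eqref{nmf}.
\end{corollary}

This is the main theorem of \cite{PSVW}, for a wider range of $C$, with one
difference. The definition printed in \cite{PSVW} is the strong one, whereas the
theorem imported from \cite{PPW} is proved for the weak one
\cite[Definition~1.2]{PPW}. So the original argument supports only the weak
conclusion. We do not prove the strong conclusion in general, because it is false.

\begin{theorem}\label{t:counter}
There is a $3\times3$ matrix $V$ with positive entries such that, for $r=2$,
$C=4r(nm)^{1/4}\sqrt{\|V\|_F}$ and every $\epsilon\in(0,\frac12]$, the set of
$x^0\in\Delta$ for which $Cx^t$ converges to a point that is not a strong SOSP
has positive measure.
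\end{theorem}

The Main Theorem is proved in Sections~\ref{s:plan}--\ref{s:null}.
Theorem~\ref{t:counter} plays no part in that proof and is left to
Section~\ref{s:counter}.

\subsection{Proof techniques}
The main difficulty in \cite{PSVW} is to show that the Lagrange multiplier $c$ of
the simplex constraint vanishes, which is done there by a second-order argument.
We read it off the trajectory. Define the \emph{imbalance} $d(x)\in\R^r$ by
\[
d_k(W,H)=\sum_iW_{ik}-\sum_jH_{kj}.
\]
Then $d(T(x))=d(x)/Z(x)$ exactly. Balanced points have $Z<1$, so a non-zero
imbalance cannot vanish at a limit. A limit therefore has $Z=1$, that is, $c=0$,
and no auxiliary optimization problem is needed.

The ingredients have earlier sources. Marcotte, Gribonval and Peyr\'e \cite{MGP}
showed that $d$ is conserved by the continuous-time mirror flow for NMF. The
underlying identity appears, at stationary points, in \cite[Lemma~4]{PSVW}. From
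the proof of Theorem~2 of that paper we also take the idea of correcting a
direction of negative curvature by a rescaling direction. We symmetrize the
Jacobian with Shahshahani's inner product \cite{Sh}; compare
\cite[Lemma~3.2]{PPW}. Lemma~\ref{l:null} is the standard principle of
\cite{LPP}, in the form that needs an invertible Jacobian only almost everywhere
\cite{MB}. We prove it by the cone estimate from stable manifold theory
\cite{HPS}, without constructing a manifold. What we add is the use of the exact
imbalance law along the normalized, discrete orbit.

\medskip\noindent\textbf{Notation.}
$W^k$ is the $k$-th column of $W$ and $H_k$ is the $k$-th row of $H$. The norm
$\|\cdot\|_1$ is entrywise, $\sigma(v)=\sum_iv_i$, and $\R^S$ is the space of
vectors supported on $S$. Since $f(x)=C^{-4}F(Cx)$, a point $p$ is stationary for
$f$, in any of the senses above, exactly when $Cp$ is stationary for $F$. For
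points of $\Delta$, stationarity always refers to $f$ on the non-negative orthant.

\section{The MWU dynamics on the simplex}\label{s:plan}
We view $T$ as a rational map of the hyperplane $\sigma=1$. A fixed point is
\emph{unstable} if the Jacobian there has an eigenvalue of modulus greater than
one. The proof consists of four statements.

\begin{lemma}\label{l:descent}
$T$ maps $\Delta$ to itself and keeps positive entries positive. Every orbit in
$\Delta$ converges to the set of fixed points.
\end{lemma}

\begin{lemma}\label{l:first}
Suppose that $x^0\in\Delta$ has positive entries, $d(x^0)\ne0$ and $x^t\to p$.
Then $d(p)\ne0$ and $p$ is a FOSP.
\end{lemma}

\begin{lemma}\label{l:second}
A FOSP $p\in\Delta$ with $d(p)\ne0$ is a weak SOSP or an unstable fixed point.
\end{lemma}

\begin{lemma}\label{l:null}
The points of $\Delta$ whose orbits converge to an unstable fixed point form a
null set.
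\end{lemma}

\begin{proof}[Proof of the Main Theorem]
Lemma~\ref{l:descent} gives the first assertion. For the second, discard the
boundary of $\Delta$, the set $\{d=0\}$ and the null set of Lemma~\ref{l:null},
and apply Lemmas~\ref{l:first} and~\ref{l:second}.
\end{proof}

\subsection{An illustrative example}
For $n=m=r=1$ a point $(w,h)\in\Delta$ is determined by $d=w-h$, and the update is
\[
d\longmapsto \frac{d}{1-4\epsilon\,wh\,(wh-U)},\qquad wh=\frac{1-d^2}{4}.
\]
Condition \eqref{param} says $U<\frac14$, which makes $d=0$ repelling. At every
other fixed point the denominator is $1$. Such a point is either a vertex, which
repels when $U>0$, or an exact factorization $wh=U$.

\subsection{Calculating derivatives}
Let $R=WH-U$. Expanding $f$ in a direction $v=(A,B)$ gives
\begin{equation}\label{deriv}
g=(2RH^\top,\,2W^\top R),\qquad c=4\ip{R}{WH},\qquad
v^\top\nabla^2f\,v=2\|AH+WB\|_F^2+4\ip{R}{AB}.
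\end{equation}
Let $z^k(x)$ be obtained from $x$ by keeping $W^k$, negating $H_k$ and setting
all other entries to zero. It is linear in $x$, and $\sigma(z^k(x))=d_k(x)$.
Replacing $(W^k,H_k)$ by $(sW^k,H_k/s)$ does not change $f$, so differentiation
at $s=1$ gives
\begin{equation}\label{sym}
\ip{z^k(x)}{g(x)}=0\qquad\text{for all }x\in\R^N .
\end{equation}
We will also use \eqref{mwu} in the form
\begin{equation}\label{step}
T(x)_i-x_i=-\frac{\epsilon}{Z}\,x_i\,(g_i-c).
\end{equation}

\section{Proof of Lemma~\ref{l:descent}}
On $\Delta$ we have $\|WH\|_1\le\|W\|_1\|H\|_1\le\frac14$, and \eqref{param} gives
$\|U\|_F<\frac14$. Both matrices are non-negative, so $|R_{ij}|\le\frac14$. By
\eqref{deriv},
\begin{equation}\label{bounds}
|g_i|\le\tfrac12,\qquad |c|\le\tfrac12,\qquad
v^\top\nabla^2f\,v\le2\|v\|_1^2+\|A\|_1\|B\|_1\le\tfrac94\|v\|_1^2 .
\end{equation}
Thus $1-\epsilon g_i$ and $Z$ are positive, which gives the first claim. Put
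$\delta=T(x)-x$. By \eqref{step}, the Cauchy--Schwarz inequality and
$Z/\epsilon\ge\frac32$,
\[
\ip{g}{\delta}=-\frac\epsilon Z\sum_ix_i(g_i-c)^2
\le-\frac\epsilon Z\Big(\sum_ix_i|g_i-c|\Big)^2
=-\frac Z\epsilon\|\delta\|_1^2\le-\frac32\|\delta\|_1^2 .
\]
Taylor's formula now gives $f(T(x))\le f(x)-\frac38\|\delta\|_1^2$. Since
$f\ge0$, it follows that $T(x^t)-x^t\to0$. Every accumulation point of the orbit
is therefore fixed, and compactness of $\Delta$ finishes the proof.\qed

\section{Proofs of Lemmas~\ref{l:first} and~\ref{l:second}}
\begin{proof}[Proof of Lemma~\ref{l:first}]
By \eqref{mwu}, $Z(x)\,d_k(T(x))=d_k(x)-\epsilon\ip{z^k(x)}{g(x)}$. So
\eqref{sym} gives
\begin{equation}\label{law}
d(T(x))=d(x)/Z(x).
\end{equation}
Next, let $x\in\Delta$ have $d(x)=0$. The $r$ numbers $\|W^k\|_1=\|H_k\|_1$ sum to
$\frac12$, so
\[
\sqrt{nm}\,\|WH\|_F\ge\|WH\|_1=\sum_k\|W^k\|_1^2\ge\frac1{4r}>\sqrt{nm}\,\|U\|_F ,
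\]
the last step being \eqref{param}. As $c=4\ip{WH-U}{WH}$, we obtain
\begin{equation}\label{balanced}
x\in\Delta,\quad d(x)=0\quad\implies\quad c(x)>0 .
\end{equation}

If $d(p)$ were zero, then $Z(x^t)<1$ for all large $t$. By \eqref{law}, the
positive numbers $\|d(x^t)\|_1$ would eventually increase while tending to zero.
Hence $d(p)\ne0$, and passing to the limit in \eqref{law} gives $Z(p)=1$.
Consequently $x_i^{t+1}/x_i^t\to1-\epsilon g_i(p)$. This limit is at most $1$
because $x_i^t$ is bounded, and it equals $1$ if $p_i>0$. These are the
first-order conditions.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:second}]
Let $S$ be the support of $p$, let $M=\nabla^2f(p)$, and let $J$ be the Jacobian
of $T$ at $p$. Since $g(p)$ vanishes on $S$, we have $c(p)=0$ and $T(p)=p$.
Differentiate \eqref{sym} and \eqref{step} at $p$ in a direction $v$ with
$v_ig_i(p)=0$ for all $i$, for instance $v\in\R^S$. This gives
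\begin{equation}\label{lin}
z^k(p)^\top Mv=0,\qquad (Jv)_i=v_i-\epsilon p_i\big((Mv)_i-p^\top Mv\big).
\end{equation}
So $J$ preserves the space $\{v\in\R^S:\sigma(v)=0\}$. On that space it is
self-adjoint for the inner product $\ip uv_p=\sum_{i\in S}u_iv_i/p_i$, because
\begin{equation}\label{adjoint}
\ip{u}{Jv}_p=\ip uv_p-\epsilon\,u^\top Mv .
\end{equation}

If $p$ is not a weak SOSP, take $v\in\R^S$ with $v^\top Mv<0$, and take $k$ with
$d_k(p)\ne0$. By \eqref{lin}, adding a multiple of $z^k(p)\in\R^S$ to $v$ does not
change $v^\top Mv$. Since $\sigma(z^k(p))=d_k(p)$, we can thus arrange
$\sigma(v)=0$. Then $\ip v{Jv}_p>\ip vv_p$, so $J$ has an eigenvalue greater than
one.
\end{proof}

\section{Proof of Lemma~\ref{l:null}}\label{s:null}
Let $J$ be the Jacobian at an unstable fixed point $p$. Split the tangent space
into the invariant subspaces $E_+\ne0$ and $E_0$ belonging to the eigenvalues of
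modulus $>1$ and $\le1$. Choose $1<\beta<\alpha$ below all moduli of the first
kind. The norms $|v|=\sum_{t\ge0}\alpha^t\|J^{-t}v\|_1$ on $E_+$ and
$|v|=\sum_{t\ge0}\beta^{-t}\|J^tv\|_1$ on $E_0$ satisfy $|Jv|\ge\alpha|v|$ and
$|Jv|\le\beta|v|$, respectively. Set $|v_++v_0|=\max(|v_+|,|v_0|)$, and take an
open ball $\mathcal B_p$ about $p$ on which $T-J$ is
$\frac{\alpha-\beta}2$-Lipschitz. For $x,y\in\mathcal B_p$, the differences
$v=x-y$ and $v'=T(x)-T(y)$ satisfy
\[
|v_+|\ge|v_0|\quad\implies\quad|v'_+|\ge\tfrac{\alpha+\beta}2\,|v_+|\ge|v'_0| .
\]
Iterating, two orbits whose initial difference is a non-zero vector of $E_+$
cannot both stay in $\mathcal B_p$. So the Borel set $K_p$ of points of $\Delta$
whose whole orbit lies in $\mathcal B_p$ meets each translate of $E_+$ at most
once. By Fubini's theorem it is null.

Preimages of null sets under $T$ are null. Indeed, at a vertex of $\Delta$, with
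the $N-1$ vanishing entries as coordinates, the Jacobian of \eqref{mwu} is
diagonal with entries $(1-\epsilon g_i)/Z>0$. The Jacobian determinant is thus a
non-zero rational function, and $T$ is a local diffeomorphism outside a null set.

Countably many of the balls $\mathcal B_p$ cover all unstable fixed points. An
orbit converging to such a point eventually stays in one of these balls, so it
starts in one of countably many null sets $T^{-t}(K_p)$.\qed

\section{A counterexample: proof of Theorem~\ref{t:counter}}\label{s:counter}
The mechanism is that one entry decays slowly and pushes the other vanishing
entries to zero faster than itself, including those whose growth would lower $f$.
A \emph{rescaling} of $(W,H)$ is a point $(W\Lambda,\Lambda^{-1}H)$ with $\Lambda$
positive diagonal. Rescaling preserves $f$ and each kind of stationarity. We keep
the notation $S,M,J$ from the proof of Lemma~\ref{l:second}, abbreviate
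$z^k=z^k(p)$, and write $e_i$ for the coordinate vectors.

\begin{lemma}\label{l:attract}
Let $r=2$, and let $p\in\Delta$ satisfy $g(p)=0$ and $z^1,z^2\ne0$. Suppose that
\begin{enumerate}
\item[(a)] $u^\top Mu>0$ for all $u\in\R^S\setminus\spn(z^1,z^2)$;
\item[(b)] there are $a\notin S$ and $v\in e_a+\R^S$ such that $Mv$ vanishes on
$S$ and $0<(Mv)_a<(Mv)_b$ for all $b\notin S\cup\{a\}$.
\end{enumerate}
Then the set of points whose orbits converge to a rescaling of $p$ has positive
measure in $\Delta$.
\end{lemma}

\begin{proof}
By \eqref{balanced}, $d(p)\ne0$. Let $E=\{u:\sigma(u)=0,\ d(u)\in\R\,d(p)\}$, a
subspace of codimension two. By \eqref{law}, $T$ preserves $p+E$. If
$u=\gamma_1z^1+\gamma_2z^2\in E$, then
$\gamma_k\|z^k\|_1=d_k(u)=\mu\,d_k(p)$ for some $\mu$. Hence
$0=\sigma(u)=\mu\sum_kd_k(p)^2/\|z^k\|_1$, which forces $u=0$. Therefore
\begin{equation}\label{split}
\R^N=E\oplus\spn(z^1,z^2).
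\end{equation}
Since $g(p)=0$, \eqref{lin} holds in every direction; in particular $Mz^k=0$. By
\eqref{split} we can choose $v^b\in E\cap(e_b+\R^S)$ for each $b\notin S$, with
$Mv^a=Mv$. Every $x\in p+E$ can then be written uniquely as
\[
x=p+\sum_{b\notin S}x_bv^b+\xi,\qquad\xi\in E\cap\R^S .
\]
By \eqref{lin}, $J$ fixes $v^a$ and preserves $E\cap\R^S$. Its eigenvalues on the
latter space lie in $[-\frac18,1)$, by (a), \eqref{bounds}, \eqref{adjoint} and
$\|\xi\|_1^2\le\ip\xi\xi_p=:|\xi|_p^2$. So $|J\xi|_p\le\lambda|\xi|_p$ for some
$\lambda<1$.

For small $\eta>0$, let $\Omega$ be the non-empty open subset of $p+E$ defined by
\[
0<x_a<\eta^2,\qquad 0<x_b<\eta^2x_a\quad(b\notin S\cup\{a\}),\qquad
|\xi|_p<\eta x_a .
\]
It lies in $\Delta$. For $x\in\Omega$ and $x'=T(x)$, Taylor's formula gives, with
constants independent of $\eta$,
\[
g(x)=x_a\big(Mv+O(\eta)\big),\qquad c(x)=O(\eta x_a),\qquad
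x'=p+x_av^a+J\xi+O(\eta^2x_a).
\]
For small $\eta$ it follows from (b), \eqref{mwu} and \eqref{step} that
\[
x'_a=x_a-\epsilon x_a^2\big((Mv)_a+O(\eta)\big)<x_a,\qquad
\frac{x'_b}{x'_a}<\frac{x_b}{x_a},\qquad
|\xi'|_p\le\big(\lambda+O(\eta)\big)\eta x_a<\eta x'_a .
\]
Thus $\Omega$ is invariant and $x_a^t\to0$. Every orbit in $\Omega$ converges to
$p$.

Near $p$, the set $p+E$ is a level set of $x\mapsto(\sigma(x),\arg d(x))$. By
\eqref{split} and the inverse function theorem, every nearby level set in
$\{\sigma=1\}$ contains a rescaling of $p$ close to $p$. Such a rescaling inherits
(a) and the strict inequalities in (b), so it attracts a non-empty open part of
its own level set. The set in the lemma is Borel, and Fubini's theorem, with polar
coordinates for $d$, shows that it has positive measure.
\end{proof}

\paragraph{The instance.}
Let $\theta=\frac{51}{50}$ and $\Gamma=\frac19\diag(13^{-1/2},1,13^{-1/2})$. The
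matrices
\[
P=\frac13\begin{pmatrix}1&2&2\\2&-2&1\\2&1&-2\end{pmatrix},\qquad
Q=3\Gamma\begin{pmatrix}2&8&7\\1&-2&2\\10&1&-4\end{pmatrix}
\]
are orthogonal, and
\[
V=P\diag(4,1,\theta)\,Q^\top=
\begin{pmatrix}24+14\theta&4\theta&42-8\theta\\7\theta&12+2\theta&78-4\theta\\
24-14\theta&6-4\theta&81+8\theta\end{pmatrix}\Gamma
\]
has positive entries. Put
\[
W=\tau\begin{pmatrix}1&0\\0&2\\1&1\end{pmatrix},\qquad
H=\frac1\tau\begin{pmatrix}24&0&42\\0&6&39\end{pmatrix}\Gamma,
\qquad\text{so that}\quad WH=P\diag(4,1,0)\,Q^\top .
\]
At $\tau=1$ the entries of $W$ and $H$ sum to less than $9<C$. Fix $\tau>1$ so that
they sum to $C$, and let $p=(W,H)/C$. The zero entries are
$W_{12},H_{12},W_{21},H_{21}$, and
\begin{equation}\label{order}
H_{22}<\min(W_{11},H_{11},W_{22}).
\end{equation}
The residual is $V-WH=\theta P^3(Q^3)^\top$, where the third columns $P^3,Q^3$
satisfy $W^\top P^3=0$ and $HQ^3=0$. Hence $g(p)=0$.

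\paragraph{The Hessian.}
For a direction $u=(A,B)$ let $D=D(u)=P^\top(AH+WB)Q$, so that $D_{33}=0$. The
kernel of this map is $\{(WK,-KH):K\in\R^{2\times2}\}$, and it meets $\R^S$ in
$\spn(z^1,z^2)$. Counting dimensions, every $D$ with $D_{33}=0$ has a preimage. By
adjusting $K$ we can choose one with $B_{12}=B_{21}=0$, which we call a
\emph{lift} of $D$.

Inserting $I_2=HQ\diag(\frac14,1,0)P^\top W$ between $A$ and $B$ gives
$(P^3)^\top ABQ^3=\frac14D_{31}D_{13}+D_{32}D_{23}$. So \eqref{deriv}, applied to
$F$, becomes
\[
u^\top\nabla^2F(W,H)\,u=2q(D),\qquad
q(D)=\|D\|_F^2-\tfrac\theta2D_{13}D_{31}-2\theta D_{23}D_{32}.
\]
On $\{D_{33}=0\}$ the form $q$ has eigenvalues $1,1,1,1,1\pm\frac\theta4,1\pm\theta$,
so seven are positive and one is negative. The entries $(1,2)$ and $(2,1)$ of
$AH+WB=PDQ^\top$ give two linear forms
\begin{align*}
\ell_1(D)&:=(1,2,2)\,D\,(1,-2,2)^\top=9\,(A_{12}H_{22}+W_{11}B_{12}),\\
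\ell_2(D)&:=(2,-2,1)\,D\,(2,8,7)^\top=9\sqrt{13}\,(A_{21}H_{11}+W_{22}B_{21}).
\end{align*}

\paragraph{The point $p$ is not a strong SOSP.}
Let $D_{23}=D_{32}=-1$, with all other entries zero. Then $\ell_1(D)=0$ and
$\ell_2(D)=6$, so a lift has $A_{12}=B_{12}=B_{21}=0$ and $A_{21}>0$. It is
admissible in the strong condition, but $q(D)=2-2\theta<0$.

\paragraph{The point $p$ satisfies (a) and (b).}
Write $q(\cdot,\cdot)$ for the bilinear form of $q$. Define $Y_i$ by
$q(Y_i,\cdot)=\ell_i$, and let $G_{ij}=q(Y_i,Y_j)$. Inverting the two
$2\times2$ blocks of $q$ gives
\begin{align*}
G_{11}&=25+\frac{32}{4-\theta}+\frac{32}{1+\theta}>0,\qquad
G_{12}=28+\frac{128}{4-\theta}-\frac{88}{1+\theta}\in(27,28),\\
G_{22}&=544+\frac{3200+224\theta}{16-\theta^2}-\frac{260-224\theta}{\theta^2-1}
\in(-8,-6).
\end{align*}
Since $q(Y_2)<0$, the form $q$ is positive definite on the $q$-orthogonal
complement $\ker\ell_2$ of $Y_2$. This complement contains $D(\R^S)$, which
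proves (a).

The matrix $Y=|G_{22}|\,Y_1+G_{12}Y_2$ has $\ell_2(Y)=0$ and $\ell_1(Y)>0$. A lift
$v$ of $Y$ therefore has $A_{12}>0$ and $A_{21}=B_{12}=B_{21}=0$. As
$q(Y,\cdot)=|G_{22}|\,\ell_1+G_{12}\,\ell_2$, the vector $Mv$ vanishes on $S$, and
its entries at $W_{12},H_{12},W_{21},H_{21}$ are a common positive multiple of
\[
|G_{22}|\,H_{22},\qquad|G_{22}|\,W_{11},\qquad
\sqrt{13}\,G_{12}H_{11},\qquad\sqrt{13}\,G_{12}W_{22}.
\]
By \eqref{order} and $0<|G_{22}|<G_{12}$, the first is positive and strictly the
smallest. After normalizing $v$, this is (b), with $a$ the position of $W_{12}$.
No rescaling of $p$ is a strong SOSP, so Lemma~\ref{l:attract} proves
Theorem~\ref{t:counter}.\qed

\begin{thebibliography}{99}
\bibitem{GT} N.~I.~M. Gould and Ph.~L. Toint. A note on the convergence of barrier
algorithms to second-order necessary points. \emph{Math. Program.} 85:433--438, 1999.

\bibitem{HPS} M.~W. Hirsch, C.~C. Pugh and M.~Shub. \emph{Invariant Manifolds}.
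Lecture Notes in Mathematics 583, Springer, 1977.

\bibitem{LS01} D.~D. Lee and H.~S. Seung. Algorithms for non-negative matrix
factorization. \emph{Advances in Neural Information Processing Systems} 13, 2001.

\bibitem{LPP} J.~D. Lee, I.~Panageas, G.~Piliouras, M.~Simchowitz, M.~I. Jordan and
B.~Recht. First-order methods almost always avoid saddle points. arXiv:1710.07406, 2017.

\bibitem{SNAP} S.~Lu, M.~Razaviyayn, B.~Yang, K.~Huang and M.~Hong. SNAP: Finding
approximate second-order stationary solutions efficiently for non-convex linearly
constrained problems. arXiv:1907.04450, 2019.

\bibitem{MGP} S.~Marcotte, R.~Gribonval and G.~Peyr\'e. Keep the momentum:
Conservation laws beyond Euclidean gradient flows. \emph{ICML}, 2024. arXiv:2405.12888.

\bibitem{MB} A.-A. Mu\c{s}at and N.~Boumal. Gradient descent avoids strict saddles
with a simple line-search method too. arXiv:2507.13804, 2025.

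\bibitem{NLR} M.~Nouiehed, J.~D. Lee and M.~Razaviyayn. Convergence to second-order
stationarity for constrained non-convex optimization. arXiv:1810.02024, 2018.

\bibitem{PPW} I.~Panageas, G.~Piliouras and X.~Wang. Multiplicative weights update
as a distributed constrained optimization algorithm: Convergence to second-order
stationary points almost always. \emph{ICML}, 2019. arXiv:1810.05355.

\bibitem{PSVW} I.~Panageas, S.~Skoulakis, A.~Varvitsiotis and X.~Wang. Convergence
to second-order stationarity for non-negative matrix factorization: Provably and
concurrently. arXiv:2002.11323, 2020.

\bibitem{Sh} S.~Shahshahani. A new mathematical framework for the study of linkage
and selection. \emph{Mem. Amer. Math. Soc.} 17(211), 1979.
\end{thebibliography}

\end{document}
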